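\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{statement}[theorem]{Statement}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}
\title{Collecting Coupons on Any Network of Friends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $m$ collectors wants a full set of $n\ge2$ coupons. They sample coupons uniformly at random, and then pass spare ones to each other. Alistarh and Davies analyzed this problem, up to constant factors, when any two collectors can meet. We treat an arbitrary network, in which a coupon can pass only directly from the collector who sampled it to a friend. Let $N(v)$ be the set of friends of $v$, and let $\Lambda$ be the least $\lambda\ge1$ such that
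\[\sum_v e^{-\lambda(1+|N(v)\setminus H|)}\le |H|+\frac1n\qquad\text{for every set $H$ of collectors.}\]
We prove that the number of samples each collector needs, in units of $1/\ln\frac n{n-1}\approx n$, is within $\ln\Lambda+O(1)$ of $\Lambda$. This is asymptotically exact when $\Lambda\to\infty$, and always tight up to a constant factor. If each collector may visit only $k$ friends, chosen independently of the samples, the same holds with $\max\{\Lambda,\frac{\ln mn}{k+1}\}$ in place of $\Lambda$. The lower bound applies to a central planner, while the upper bound is attained by asking friends for duplicates in a suitably weighted random order.

We also prove an exact inequality for $d$-regular networks under Poisson sampling. A local lottery completes all collections with at least the probability that perfect pooling achieves in disjoint groups of $d+1$.
\end{abstract}

\section{Introduction}
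A child who fills an album of $n$ stickers alone buys about $n\ln n$ of them, nearly all duplicates. A group of $m$ children who pool their purchases does much better. Newman and Shepp \cite{NS60} and Erd\H{o}s and R\'enyi \cite{ER61} showed that, for fixed $m$, the whole group needs $n(\ln n+(m-1)\ln\ln n+O(1))$ stickers. The case of growing $m$ goes back to Ivchenko; see Castro and Marinho \cite{CM26} for the history and a recent treatment. Markov models of cooperating collectors appear in \cite{RPM09}.

Alistarh and Davies \cite{AD21} observed that real collectors swap in pairs, and asked how the number $r_c$ of samples per collector trades off against the number $r_e$ of meetings. In their model a uniformly random pair meets at each step. They showed that $r_c=O(n+\frac{n\log n}m)$ and $r_e=O(m\log mn)$ suffice under the \emph{duplicate rule}: a collector with at least two copies of a coupon gives one to a partner who has none. They asked for an analysis that finds the exact terms, including when there are barely enough samples.

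In that model everybody is a friend of everybody else. Here we ask what happens when each collector has her own circle of friends. Circles overlap, so collectors compete for the same duplicates, and a few popular collectors may be relied on by many others. As a result, the number of friends does not determine the cost of a collection.

We show that, when coupons pass directly from their buyer to a friend, the cost on \emph{every} network is governed by the parameter $\Lambda$ of the abstract. Its definition is a form of Hall's marriage condition, taken in expectation. We prove three results.
\begin{itemize}
\item For every network and every budget of $k$ visits per collector, planned independently of the samples, the normalized number of samples needed is within $\ln\Lambda_k+O(1)$ of $\Lambda_k=\max\{\Lambda,\frac{\ln mn}{k+1}\}$ (Theorem~\ref{thm:main}). The coefficient of $\ln\Lambda_k$ cannot be reduced on either side. The duplicate rule attains this bound, so when $\Lambda_k\to\infty$ a central planner who sees all the samples saves only a vanishing fraction of them.
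\item On undirected networks the upper bound also holds for independent random meetings with suitable probabilities, which are uniform if the network is regular (Theorem~\ref{thm:meet}). In the model of \cite{AD21}, this gives the sharp trade-off $r_cr_e\sim\frac12mn\ln n$ for direct protocols when $\ln m\ll r_e/m\ll\min\{m,\ln n\}$.
\item Under Poisson sampling, disjoint cliques are exactly the worst regular networks of a given degree $d$ (Theorem~\ref{thm:clique}). The classical upper bounds for pooling therefore hold on every regular network, with all their lower-order terms. In particular, $(1+o(1))n$ expected samples per collector suffice when $d\gg\ln mn$.
\end{itemize}

The closest ideas come from outside coupon collecting. The condition defining $\Lambda$ is a relative of the dual of the ``natural linear program'' of Huang and Shu \cite{HS21}, who use that program to bound the \emph{expected size} of a stochastic matching. We need every collector to be served, with failure probability about $1/n$ per coupon, and we need a converse. The parameter $\Lambda$ is also in the spirit of the expectation thresholds of Kahn and Kalai \cite{KK07}, which locate general thresholds up to a logarithmic factor \cite{PP24}. The lottery in our last theorem is the algorithm \textsc{Random}, whose expected matching size on regular graphs was bounded by Bahmani and Kapralov \cite{BK10}. Godfrey \cite{G08} analyzed a related allocation process up to constant factors. Our inequality concerns the probability that the matching is complete.

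\subsection{The Formal Problem Setting}
Let $M$ be a set of $m$ collectors, and let $n\ge2$. A \emph{network} $G$ assigns to each $v\in M$ a set $N(v)\subseteq M\setminus\{v\}$ of $d_v$ friends, from whom she may receive coupons. Friendship need not be symmetric. If it is, we call $G$ \emph{undirected}, and a \emph{$d$-regular} network is an undirected one with all $d_v=d$. There are two phases:
\begin{enumerate}
\item In the collection phase, every collector draws $r_c$ independent uniform coupons from $[n]$.
\item In the exchanging phase, collectors \emph{visit} friends, and a host may hand coupons to her visitor. Who visits whom may be random, but is independent of the samples. A two-way meeting counts as two visits.
\end{enumerate}
A protocol \emph{succeeds} if everybody ends with all $n$ coupons. It is \emph{direct} if each copy changes hands at most once. A direct protocol is otherwise unrestricted: its transfers may depend on all samples and all visits. The duplicate rule is direct, since a collector who receives a copy never holds a second one.

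We call the outcome of the collection phase \emph{feasible} if, for each coupon, the collectors can be assigned distinct copies so that each $v$ is assigned one drawn in $\{v\}\cup N(v)$. A direct protocol can succeed only on a feasible outcome.

\subsection{Preliminaries}
We measure the number of samples by
\[\mu:=r_c\ln\frac n{n-1},\]
so that a collector misses a given coupon with probability exactly $e^{-\mu}$. We have $\frac{r_c}n\le\mu\le\frac{r_c}{n-1}\le\frac\mu{\ln2}$. If $\mu<1$ then $r_c<n$ and success is impossible, so we assume throughout that $\mu\ge1$.

When a coupon is fixed, $X_w$ is the number of its copies drawn by $w$, and $X(W)=\sum_{w\in W}X_w$. The $X_w$ are independent binomial variables. We put
\[\theta:=11\mu e^{-\mu}.\]

\begin{lemma}\label{lem:tail}
For every $W\subseteq M$, $\Prob{X(W)\le|W|}\le(\theta/e)^{|W|}$.
\end{lemma}
\begin{proof}
Let $s=(n-1)/r_c\le1$. Then $\Exp{s^{X_w}}=e^{-\mu}(1+1/r_c)^{r_c}\le e^{1-\mu}$. By Markov's inequality the probability is at most $(e^{1-\mu}/s)^{|W|}$. Finally, $1/s\le\mu/\ln2$ and $e^2/\ln2<11$.
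\end{proof}

We also use the following standard facts.

\begin{statement}\label{st:tools}
\leavevmode
\begin{enumerate}
\item[(a)] (Cantelli) If $\Exp Y>0$, then $\Prob{Y>\frac12\Exp Y}\ge\left(1+4\operatorname{Var}[Y]/\Exp Y^2\right)^{-1}$.
\item[(b)] (Harris \cite{H60}) Two decreasing events of independent real random variables are nonnegatively correlated.
\item[(c)] (Negative association \cite{JP83}) Consider all the coordinates of several independent multinomial vectors. If $\mathcal E_1,\dots,\mathcal E_n$ are increasing events that depend on disjoint sets of coordinates, then $\Prob{\bigcap_i\mathcal E_i}\le\prod_i\Prob{\mathcal E_i}$.
\end{enumerate}
\end{statement}

\section{What Should the Answer Be?}
Fix a coupon and a set $H\subseteq M$, which we think of as the popular collectors. Write
\[A_v(H):=\{v\}\cup(N(v)\setminus H),\qquad F_\lambda(H):=\sum_{v\in M}e^{-\lambda|A_v(H)|}.\]
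If nobody in $A_v(H)$ draws the coupon, then $v$ must obtain it from $H$. The expected number of collectors in this position is $F_\mu(H)$, and it should not be much larger than the supply in $H$. When $H$ is empty there is no supply, and the event must be avoided for all $n$ coupons. This suggests defining
\[\Lambda:=\min\left\{\lambda\ge1:\ F_\lambda(H)\le|H|+\tfrac1n\text{ for all }H\subseteq M\right\},\qquad
\Lambda_k:=\max\left\{\Lambda,\frac{\ln mn}{k+1}\right\}.\]
Taking $H=\emptyset$ shows that $\Lambda_k=\Lambda$ once $k\ge\max_vd_v$. The function $|H|-F_\lambda(H)$ is submodular, so $\Lambda$ can be approximated in polynomial time by bisection.

On a $d$-regular network only $H=\emptyset$ matters. Indeed, for $d\ge1$ and $q=e^{-\lambda}$, convexity gives $q^{1+d-i}\le q^{1+d}+qi/d$ for $0\le i\le d$. Summing with $i=|N(v)\cap H|$ gives $F_\lambda(H)\le F_\lambda(\emptyset)+q|H|$. Hence
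\begin{equation}\label{eq:regular}
\Lambda=\max\left\{1,\frac{\ln mn}{d+1}\right\}\qquad\text{on every $d$-regular network,}
\end{equation}
the case $d=0$ being immediate. The values $d=0$ and $d=m-1$ correspond to the bounds $\Theta(n\log mn)$ and $\Theta(n+\frac{n\log n}m)$ of \cite{AD21}.

On irregular networks other sets matter too. On a star, the center and the empty set give the two terms of $\Lambda=\max\{\ln m,\frac12\ln mn\}+O(1)$.

This reasoning proves neither bound. It ignores chains of shortages, in which one collector exhausts the friend of another. It also ignores that $F_\mu(H)$ can be large because of a very rare event that hurts many collectors at once. The next section deals with both difficulties.

\section{How Many Samples Does a Network Need?}
Our protocol gives each collector $w$ a weight $\gamma_w>0$. Each collector $u$ independently draws a \emph{$\gamma$-list}: an ordering of $N(u)$ in which each next entry is chosen among the remaining friends with probability proportional to its weight. Equivalently, she sorts her friends $w$ by independent exponential times of rates $\gamma_w$. She visits friends in this order, and the hosts follow the duplicate rule. We begin with the upper bound.

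\begin{theorem}\label{thm:ub}
For every network and every $n\ge2$ there are weights $\gamma$ with the following property. For any integer $k\ge0$, let each $v$ visit the first $\min\{k,d_v\}$ entries of her $\gamma$-list, with the visits of different collectors interleaved arbitrarily. Then the duplicate rule fails with probability at most $44\mu e^{\Lambda_k-\mu}$. On a regular network one may take $\gamma\equiv1$.
\end{theorem}

For $w\in N(u)$, let $\pos_u(w)\ge1$ be the position of $w$ in the list of $u$. We first choose weights so that nobody appears early on too many lists. The argument is a variant of matrix scaling \cite{S64}.

\begin{lemma}\label{lem:weights}
Let $q=e^{-\Lambda}$. There are weights $\gamma$ such that
\[\sum_{u:\,w\in N(u)}\Exp{q^{\pos_u(w)}}\le4\qquad\text{for every }w\in M.\]
On a regular network one may take $\gamma\equiv1$.
\end{lemma}
\begin{proof}
For equal weights on a $d$-regular network the sum is $q+\dots+q^d<1$.

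In general, let $R\subseteq M$ contain each collector independently with probability $1-q$, and put $R_u=R\cap N(u)$. For $y\in[0,\infty)^M$ define
\[\Psi(y):=2\sum_wy_w+q\sum_u\Exp{\ln\sum_{w\in R_u}e^{-y_w}},\]
where outcomes with $R_u=\emptyset$ contribute $0$ to the expectation. The logarithm is at least $-\min_{w\in R_u}y_w$. With $H_s=\{w:y_w>s\}$, we therefore have
\[\Psi(y)\ge\int_0^\infty\Big(2|H_s|-q\sum_u\Prob{\emptyset\ne R_u\subseteq H_s}\Big)\,ds.\]
The subtracted term vanishes if $H_s$ is empty. Otherwise it is at most $F_\Lambda(H_s)\le|H_s|+\frac1n\le\frac32|H_s|$. So $\Psi(y)\ge\frac12\sum_wy_w$, and $\Psi$ attains its minimum.

Take a minimizer $y$ and set $\gamma_w=e^{-y_w}$. All partial derivatives of $\Psi$ at $y$ are nonnegative, which says that
\[q\sum_{u:\,w\in N(u)}\Exp{\mathbf 1_{w\in R_u}\frac{\gamma_w}{\sum_{x\in R_u}\gamma_x}}\le2.\]
The expectation is the probability that $w$ is the first member of $R$ on an independent $\gamma$-list of $u$. Conditioning on the list instead of on $R$, this probability equals $(1-q)\Exp{q^{\pos_u(w)-1}}$. The sum in the lemma is thus at most $2/(1-q)\le4$.
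\end{proof}

Next we control chains of shortages. We use a witness tree, as in the analysis of balanced allocations \cite{V03}, and sum over trees by a branching recursion similar to that of \cite{MT10}. To obtain the right exponent, we build the tree from \emph{disjoint} prefixes of lists.

\begin{lemma}\label{lem:witness}
Suppose that the lists are independent of each other and of the samples, and that
\begin{equation}\label{eq:load}
\sum_{u:\,w\in N(u)}\Exp{\theta^{\pos_u(w)}}\le1\qquad\text{for every }w\in M.
\end{equation}
Let each collector visit an initial segment of her list, in order, under the duplicate rule. The interleaving may depend on the lists and the samples. Then for any collector $v$, coupon $\alpha$ and $0\le j\le d_v$, the probability that $v$ makes $j$ visits and still lacks $\alpha$ after them is at most $\theta^{j+1}$.
\end{lemma}
\begin{proof}
Call a collector \emph{dry} if she holds at most one copy of $\alpha$. A dry collector stays dry. If a collector receives $\alpha$, then she is dry, and so is everyone she visited earlier. For $w\in N(u)$, let $B(u,w)$ consist of $u$ and the entries before $w$ on her list, so that $|B(u,w)|=\pos_u(w)$.

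Suppose that $v$ lacks $\alpha$ after $j$ visits, and stop the process at that moment. Let the \emph{root block} consist of $v$ and the first $j$ entries of her list. Its members are dry. Let $W$ be the root block initially, and repeat the following step while some $u\notin W$ has received $\alpha$ from a member of $W$:
\begin{quote}
Let $w$ be the first entry on the list of $u$ that lies in $W$. Add to $W$ the block $B(u,w)$, with \emph{owner} $u$ and \emph{anchor} $w$.
\end{quote}
The new block is disjoint from the earlier ones. It is also dry, because the collector who supplied $u$ comes no earlier than $w$ on her list. When the construction ends, all of $W$ is dry and no copy of $\alpha$ has left $W$. Hence $X(W)\le|W|$.

We take a union bound over the possible results. A \emph{pattern} consists of a root block $B_0\ni v$ of size $j+1$ and a set of triples $(u,B,w)$ with $u\in B$ and $w\in N(u)$. We require that all its blocks are disjoint, and that they can be ordered, starting from $B_0$, so that each anchor $w$ lies in an earlier block. The lists \emph{realize} the pattern if $B_0$ is their root block and $B=B(u,w)$ for each triple. Let $\pi(B_0)$ and $\pi(u,B,w)$ be the probabilities of these individual conditions.

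Each owner lies in her own block, so the owners are distinct and differ from $v$. The conditions therefore concern different lists, and are independent. By Lemma~\ref{lem:tail}, with $z=\theta/e$, the probability we seek is at most
\begin{equation}\label{eq:patterns}
\sum_{\text{patterns}}\pi(B_0)z^{j+1}\prod_{(u,B,w)}\pi(u,B,w)z^{|B|}.
\end{equation}

A pattern is a tree, in which each block hangs from its anchor. Let $Z_h(w)$ be the sum of $\prod\pi(u,B,w')z^{|B|}$ over all the families of triples, of depth at most $h$, that can hang below $w$. The empty family is included, so $Z_0(w)=1$. Suppose that $Z_h(x)\le e$ for all $x$. Each $u$ owns at most one block anchored at $w$, so
\begin{align*}
Z_{h+1}(w)&\le\prod_{u:\,w\in N(u)}\Big(1+\sum_B\pi(u,B,w)z^{|B|}\prod_{x\in B}Z_h(x)\Big)\\
&\le\exp\Big(\sum_{u:\,w\in N(u)}\Exp{(ez)^{\pos_u(w)}}\Big)\le e,
\end{align*}
by \eqref{eq:load}. By induction this bound holds at every depth. Applying it to each member of the root block shows that \eqref{eq:patterns} is at most $\sum_{B_0}\pi(B_0)(ez)^{j+1}=\theta^{j+1}$.
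\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Use the weights of Lemma~\ref{lem:weights}, and put $\eps=\theta e^{\Lambda_k}$. The claimed bound is $4\eps$, so we may assume $\eps\le\frac14$. For $i\ge1$ we have $\theta^i\le\eps e^{-\Lambda_ki}\le\frac14e^{-\Lambda i}$, and so \eqref{eq:load} holds. By Lemma~\ref{lem:witness} and a union bound over collectors and coupons, the failure probability is at most
\[n\sum_v\theta^{1+\min\{k,d_v\}}\le n\eps\left(F_\Lambda(\emptyset)+me^{-\Lambda_k(k+1)}\right)\le2\eps.\qedhere\]
\end{proof}

We turn to the lower bound. The difficulty is that the sets $A_v(H)$ may overlap heavily. We enlarge $H$ until it has absorbed the overlaps, much as one passes to a maximal kernel in sunflower arguments \cite{ALWZ21}, and then use the second moment method.

\begin{lemma}\label{lem:lb}
On every network, the outcome of the collection phase is feasible with probability at most $44\mu e^{\mu-\Lambda}$.
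\end{lemma}
\begin{proof}
Put $a=4e^{-\Lambda}$ and $K=e^{-\mu}/a$. The claimed bound is $11\mu/K$, so we may assume $K\ge11\mu$. Then $a<\frac12$ and $\Lambda>1$. By the minimality of $\Lambda$, some $H_0$ satisfies $F_\Lambda(H_0)=|H_0|+\frac1n$.

\emph{Choosing the popular collectors.} Since $\sum_{j\ge1}2^{-j}=1$, there is a $j\ge1$ for which the set $S=\{v:|A_v(H_0)|=j\}$ satisfies $|S|e^{-\Lambda j}\ge2^{-j}(|H_0|+\frac1n)$. Define $\Phi(H)=\sum_{v\in S}a^{|A_v(H)|}$. Then
\[\Phi(H_0)\ge2^j\left(|H_0|+\tfrac1n\right)\ge|H_0|+\tfrac{2j}n.\]
Choose $H\supseteq H_0$ to maximize $\Phi(H)-|H|$, and abbreviate $A_v=A_v(H)$ and $\Phi=\Phi(H)$. We have $1\le|A_v|\le j$ for $v\in S$, and
\begin{equation}\label{eq:phi}
\Phi\ge|H|+\tfrac{2j}n.
\end{equation}
We claim that, for every $v\in S$,
\begin{equation}\label{eq:overlap}
\sum_{u\in S:\,A_u\cap A_v\ne\emptyset}a^{|A_u\setminus A_v|}\le3j.
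\end{equation}
The terms with $u\in A_v$ contribute at most $j$. For the others, consider replacing $H$ by $H\cup A_v$. No term of $\Phi$ decreases, and by maximality the total increase is at most $j$. If $u\notin A_v$ and $A_u$ meets $A_v$, the term of $u$ increases by $a^{|A_u\setminus A_v|}-a^{|A_u|}\ge\frac12a^{|A_u\setminus A_v|}$. These $u$ thus contribute at most $2j$, proving \eqref{eq:overlap}.

\emph{One coupon.} Fix a coupon, let $I_v$ be the indicator of $X(A_v)=0$, and let $Y=\sum_{v\in S}K^{-|A_v|}I_v$. Since $e^{-\mu}=Ka$, we have $\Exp Y=\Phi$. Indicators of disjoint sets are independent, so \eqref{eq:overlap} gives
\[\operatorname{Var}[Y]\le\sum_{\substack{u,v\in S\\A_u\cap A_v\ne\emptyset}}a^{|A_u\cup A_v|}K^{-|A_u\cap A_v|}\le\frac{3j\Phi}K.\]
By \eqref{eq:phi}, $4\operatorname{Var}[Y]/\Phi^2\le6n/K$. Statement~\ref{st:tools}(a) now gives $\Prob{Y>\Phi/2}\ge(1+6n/K)^{-1}$.

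If $Y>\Phi/2$, then $\sum_{v\in S}I_v\ge KY>K|H|/2$. Each of these collectors needs a copy drawn in $H$. On the other hand, $\Exp{X(H)}\le\mu|H|$, so $X(H)\le K|H|/2$ with probability at least $1-2\mu/K$ (trivially so if $H=\emptyset$). Both events are decreasing in the $X_w$. By Statement~\ref{st:tools}(b), the probability $f$ that this coupon cannot be assigned to everybody satisfies
\[f\ge\frac{1-2\mu/K}{1+6n/K}.\]

\emph{All coupons.} The event that a coupon can be assigned to everybody is increasing in the counts of that coupon. By Statement~\ref{st:tools}(c) and Bernoulli's inequality, the outcome is feasible with probability at most
\[(1-f)^n\le\frac1n\left(\frac1f-1\right)\le\frac{6+2\mu/n}{K(1-2\mu/K)}\le\frac{7\mu}{\frac9{11}K}\le\frac{11\mu}K.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:budget}
For any real $k\ge0$, a direct protocol with at most $km$ visits in total succeeds with probability at most $44\mu e^{\mu-\Lambda_k}$.
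\end{lemma}
\begin{proof}
Condition on the visits. Let $G'$ be the network in which the friends of $v$ are those she visits, and let $\Lambda'$ be its parameter. Removing friends cannot decrease any $F_\lambda(H)$, so $\Lambda'\ge\Lambda$. The average number of friends in $G'$ is at most $k$, so the condition for $H=\emptyset$ and Jensen's inequality give $me^{-\Lambda'(k+1)}\le\frac1n$. Hence $\Lambda'\ge\Lambda_k$. Now apply Lemma~\ref{lem:lb} to $G'$.
\end{proof}

Together, the two bounds give the trade-off between samples and visits on every network.

\begin{theorem}\label{thm:main}
Fix any network, any $n\ge2$ and any integer $k\ge0$. Let $\mu^*$ be the least value of $r_c\ln\frac n{n-1}$ at which some direct protocol with at most $k$ visits per collector succeeds with probability at least $\frac12$. Then
\[|\mu^*-\Lambda_k|\le\ln\Lambda_k+O(1),\]
with an absolute constant. More precisely, for every $c\ge0$:
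\begin{enumerate}
\item[(a)] if $\mu\ge\Lambda_k+\ln\Lambda_k+c$, the protocol of Theorem~\ref{thm:ub} fails with probability at most $44(2+c)e^{-c}$;
\item[(b)] if $\mu\le\Lambda_k-\ln\Lambda_k-c$, every direct protocol with at most $km$ visits succeeds with probability at most $44e^{-c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $\mu e^{-\mu}$ is decreasing for $\mu\ge1$, and $\Lambda_k+\ln\Lambda_k+c\le(2+c)\Lambda_k$. So (a) follows from Theorem~\ref{thm:ub}. Part (b) follows from Lemma~\ref{lem:budget}, since there $\mu\le\Lambda_k$. Consecutive values of $\mu$ differ by at most $\ln2$, which gives the estimate for $\mu^*$.
\end{proof}

Since $\mu^*\ge1$, the optimal number of samples is always $\Theta(n\Lambda_k)$, and $\mu^*\sim\Lambda_k$ whenever $\Lambda_k\to\infty$. Also, $\Lambda_k=\Lambda$ already for $k=\lfloor\ln(mn)/\Lambda\rfloor$. So on any network, however dense, that many visits per collector achieve the optimum for unlimited visits, up to the error term.

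The coefficient of $\ln\Lambda_k$ is best possible in both directions, even with unlimited visits. On the complete network with $m$ fixed and $n\to\infty$, the theorem of Erd\H{o}s and R\'enyi gives $\mu^*=\Lambda+(1-\frac1m)\ln\Lambda+O_m(1)$. On a star with $n=2$ and $m\to\infty$, the number of leaves lacking a given coupon is binomial with mean $(m-1)e^{-\mu}$, while the center draws $\Theta(\mu)$ copies. The two balance at $\mu^*=\ln m-\ln\ln m+O(1)=\Lambda-\ln\Lambda+O(1)$.

Because friendship need not be symmetric, the theorem also covers \emph{unrestricted} exchanges along any sequence of meetings that is known in advance. Let $N(v)$ be the set of other collectors joined to $v$ by a chain of meetings that occur in increasing order of time and end at $v$. A planner can complete all collections exactly when the outcome is feasible for this network, since every assigned copy can follow its own chain. The threshold is therefore within $\ln\Lambda+O(1)$ of the parameter $\Lambda$ of this network.

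\section{What Happens With Random Meetings?}
We now return to the independent meetings of \cite{AD21}. Let $G$ be undirected. At each step a pair of friends $\{u,w\}$ is chosen, independently of everything else, with probability proportional to $\gamma_u\gamma_w$. Both follow the duplicate rule. The orders in which different collectors meet their friends are now dependent, but a coupling removes this dependence.

\begin{theorem}\label{thm:meet}
Let $G$ be undirected, let $\gamma$ be the weights of Theorem~\ref{thm:ub}, and let $k\ge0$ be an integer. With probability at least $1-44\mu e^{\Lambda_k-\mu}$, every collector $v$ has a full set as soon as she has met $\min\{k,d_v\}$ different friends. On a regular network this holds for uniformly random meetings of friends.
\end{theorem}
\begin{proof}
It suffices to show that Lemma~\ref{lem:witness} applies to each fixed $v$ and $\alpha$. The union bound in the proof of Theorem~\ref{thm:ub} then gives the result.

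Generate the meetings by independent Poisson clocks of rates $\gamma_u\gamma_w$, and let $\tau_{uw}$ be the time of the first meeting of $u$ and $w$. Only first meetings can transfer $\alpha$: if $u$ lacks it and $w$ has a duplicate, the same was true at all earlier times.

Condition on the samples, and let $M_0$ be the set of collectors who drew no copy of $\alpha$. For each ordered pair of friends define a time $\tau_{u\to w}$ as follows. If $u\in M_0$, and either $w\notin M_0$ or $u=v$, let $\tau_{u\to w}=\tau_{uw}$. Otherwise let it be a fresh exponential variable of rate $\gamma_u\gamma_w$. No $\tau_{uw}$ is used twice, so the times $\tau_{u\to w}$ are independent exponentials of rates $\gamma_u\gamma_w$, whatever the samples. Sorting them gives $\gamma$-lists that are independent of each other and of the samples.

Let $u$ visit $w$ at time $\tau_{u\to w}$. In both processes $\alpha$ can move only from outside $M_0$ into $M_0$, and the times of these encounters agree. So $\alpha$ moves identically in the two processes. If $v\notin M_0$ she never lacks $\alpha$, and if $v\in M_0$ her list is the order in which she first meets her friends. Lemma~\ref{lem:witness} therefore bounds the required probability.
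\end{proof}

This gives the leading constant of the trade-off in a range of parameters. The case $d=m-1$ is the model of \cite{AD21}.

\begin{corollary}\label{cor:tradeoff}
Consider $r_e$ uniformly random meetings of friends on a $d$-regular network, and put $T=2r_e/m$. Suppose that $m\to\infty$, $\ln m=o(T)$ and $T=o(\min\{d,\ln n\})$. Fix $\eps>0$. If $r_cr_e\ge(\frac12+\eps)mn\ln n$, the duplicate rule succeeds with probability $1-o(1)$. If $r_cr_e\le(\frac12-\eps)mn\ln n$, every direct protocol succeeds with probability $o(1)$.
\end{corollary}
\begin{proof}
Until a collector has met $T$ different friends, each step introduces her to a new one with probability at least $\frac2m(1-\frac Td)$. Since $\ln m=o(T)$, a Chernoff bound and a union bound show that, with probability $1-o(1)$, everybody meets at least $(1-o(1))T$ different friends.

For any $k\sim T$, \eqref{eq:regular} gives $\Lambda_k\sim(\ln n)/T\to\infty$. Also $r_cr_e\sim\frac12mn\mu T$. The first claim now follows from Theorem~\ref{thm:meet}, and the second from Lemma~\ref{lem:budget} with $k=T$.
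\end{proof}

Alistarh and Davies conjectured that, at the optimal order of samples, $\Omega(m\log mn)$ meetings are necessary even for constant success probability. By Lemma~\ref{lem:budget}, a direct protocol with success probability $\delta$ needs
\[r_e\ge\frac m2\left(\frac{\ln mn}{\mu+\ln(44\mu/\delta)}-1\right)\]
on any network. For direct protocols with $r_c=O(n)$ and $mn\to\infty$, this is their bound. We make no claim about the conjecture for protocols that relay coupons.

\section{What Happens With Barely Enough Samples?}
When $\Lambda$ is bounded, Theorem~\ref{thm:main} leaves a constant factor undetermined. For regular networks we can prove an upper bound with no error term, using a different rule and a Poisson number of samples.

Let each collector draw uniform coupons at the times of an independent Poisson process of rate $n$, so that by time $t$ she has drawn $tn$ in expectation. Write $N[w]=\{w\}\cup N(w)$. Under the \emph{lottery rule}, when $w$ draws a coupon she awards it to a uniformly random member of $N[w]$ who has not yet been awarded that coupon. If there is no such member, she discards it. The rule is direct and needs no global information, but here we place no limit on contact between friends.

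\begin{theorem}\label{thm:clique}
Let $G$ be $d$-regular, and put $D=d+1$. Under Poisson sampling and the lottery rule, for every $t>0$,
\[\Prob{\text{all collections are complete at time }t}\ge\Prob{\Poi(Dt)\ge D}^{mn/D}.\]
Equality holds if and only if $G$ is a disjoint union of cliques.
\end{theorem}

On disjoint cliques, the right side is the probability that every clique has drawn $D$ copies of every coupon, so no protocol does better there. The inequality has the same shape as Br\`egman's bound on permanents \cite{B73}, and our use of a product over neighborhoods follows that analogy.

\begin{proof}
Different coupons evolve independently, so fix one. Let $P_t(U)$ be the probability that everybody is served within time $t$, if $U$ is the set of collectors unserved at the start. Put $U_w=|U\cap N[w]|$. A collector $v\in U$ is served at rate $h_v(U)=\sum_{w\in N[v]}1/U_w>0$, and so
\begin{equation}\label{eq:backward}
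\frac d{dt}P_t(U)=\sum_{v\in U}h_v(U)\big(P_t(U\setminus\{v\})-P_t(U)\big).
\end{equation}
Let $f_t(j)=\Prob{\Poi(Dt)\ge j}$. We will show that, for every $U$,
\[P_t(U)\ge V_t(U):=\prod_{w\in M}f_t(U_w)^{1/D}.\]
Taking $U=M$ and raising to the power $n$ gives the inequality of the theorem.

\emph{Two monotonicity facts.} Fix $t>0$, put $s=Dt$, and let $\rho(j)=f_t(j-1)/f_t(j)$ for $j\ge1$. We have
\[f_t(j)=e^{-s}\frac{s^j}{j!}\,g(j),\qquad\text{where}\qquad g(j)=\sum_{i\ge0}\frac{s^i}{(j+1)\cdots(j+i)}.\]
Consequently
\[\rho(j)=1+\frac j{s\,g(j)}\qquad\text{and}\qquad\frac{\rho(j)}j=\frac{g(j-1)}{s\,g(j)}.\]
The sequence $g$ is decreasing, so $\rho$ is strictly increasing. The sequence $g$ is also log-convex, being a sum of log-convex sequences, so $\rho(j)/j$ is nonincreasing.

Now let $J$ be any random variable with values in $\{1,\dots,D\}$. Both $\rho(J)/J$ and $1/\rho(J)$ are nonincreasing in $J$, so they are nonnegatively correlated. With Jensen's inequality, this gives
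\begin{equation}\label{eq:key}
\Exp{\frac1J}\ge\Exp{\frac{\rho(J)}J}\Exp{\frac1{\rho(J)}}\ge\Exp{\frac{\rho(J)}J}e^{-\Exp{\ln\rho(J)}}.
\end{equation}
The second inequality is strict unless $J$ is constant.

\emph{The comparison.} For $v\in U$, apply \eqref{eq:key} to $J=U_w$, with $w$ uniform in $N[v]$. Since $e^{\Exp{\ln\rho(J)}}=V_t(U\setminus\{v\})/V_t(U)$, we obtain
\[\sum_{w\in N[v]}\frac{\rho(U_w)}{U_w}\le h_v(U)\,\frac{V_t(U\setminus\{v\})}{V_t(U)}.\]
For $j\ge1$ we have $\frac d{dt}\ln f_t(j)=D(\rho(j)-1)$, while $f_t(0)=1$. Therefore
\begin{align}
\frac d{dt}V_t(U)&=V_t(U)\sum_{w:\,U_w\ge1}(\rho(U_w)-1)=V_t(U)\sum_{v\in U}\sum_{w\in N[v]}\frac{\rho(U_w)-1}{U_w}\notag\\
&\le\sum_{v\in U}h_v(U)\big(V_t(U\setminus\{v\})-V_t(U)\big).\label{eq:sub}
\end{align}
Let $\Delta_t=P_t-V_t$ and $h(U)=\sum_{v\in U}h_v(U)$. The function $\Delta_t(U)$ is continuous for $t\ge0$, and vanishes if $t=0$ or $U=\emptyset$. Subtracting \eqref{eq:sub} from \eqref{eq:backward} gives
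\begin{equation}\label{eq:diff}
\frac d{dt}\left(e^{h(U)t}\Delta_t(U)\right)\ge e^{h(U)t}\sum_{v\in U}h_v(U)\Delta_t(U\setminus\{v\}).
\end{equation}
Induction on $|U|$ yields $\Delta_t(U)\ge0$.

\emph{Equality.} In a clique no copy is discarded until all $D$ members are served, so disjoint cliques give equality. Any other network contains a path $u,v,x$ with $u$ and $x$ nonadjacent. For $U=M\setminus\{u\}$ we have $U_v=D-1$ and $U_x=D$. The variable $J$ for $v$ is then nonconstant, so \eqref{eq:diff} is strict and $\Delta_t(M\setminus\{u\})>0$ for all $t>0$. Applying \eqref{eq:diff} to $U=M$ gives $\Delta_t(M)>0$.
\end{proof}

The classical estimates for pooling now transfer to every regular network. Put $Q=mn/D$. If $d$ and $c$ are fixed and $Q\to\infty$, the lottery has succeeded with probability at least $e^{-e^{-c}}-o(1)$ after
\[\frac n{d+1}\big(\ln Q+d\ln\ln Q-\ln d!+c\big)\]
expected samples per collector. For any $d$ and $t\ge1$, the Chernoff bound for Poisson variables shows that it has failed with probability at most $Qe^{-D(t-1-\ln t)}$. So if $Q\to\infty$ and $\ln Q=o(d)$, then for every fixed $\eps>0$,
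\[n\left(1+\sqrt{\frac{(2+\eps)\ln Q}{d}}\right)\]
expected samples per collector give success with probability $1-o(1)$. No connectivity or expansion is required.

The lottery may award away a coupon that its buyer still needs, but she never has to part with her only copy. She can hold it back until she obtains another. To see that this causes no delay, consider the moment when everybody has been awarded the coupon. Map each collector still waiting for her award to the collector holding it back, who must herself be waiting. Nobody holds back two copies, so this map is a permutation of the waiting collectors. Each of them therefore holds a copy already.

\section{Conclusions and Open Problems}
For direct exchanges, Hall's condition in expectation determines the normalized number of samples on every network, up to a logarithmic additive error. A limit of $k$ visits per collector adds only the constraint $\frac{\ln mn}{k+1}$. The duplicate rule attains both bounds, given one weight per collector.

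When $\Lambda$ is bounded, we do not determine the leading constant for a given network. Theorem~\ref{thm:clique} identifies the worst case among regular networks under Poisson sampling, and it would be interesting to find a comparable inequality for irregular ones. That theorem also relies on the lottery rule, and we have not shown that the duplicate rule needs only $(1+o(1))n$ samples on every regular network with $d\gg\ln mn$. Finally, our results cover relayed coupons only when the meetings are known in advance. How much does relaying help on a general network when they are not?

\begin{thebibliography}{99}
\bibitem{AD21} D. Alistarh and P. Davies. Collecting coupons is faster with friends. In \emph{SIROCCO 2021}, LNCS 12810, pages 3--12. arXiv:2112.05830.
\bibitem{ALWZ21} R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. \emph{Annals of Mathematics}, 194, 2021.
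\bibitem{BK10} B. Bahmani and M. Kapralov. Improved bounds for online stochastic matching. In \emph{ESA 2010}.
\bibitem{B73} L. M. Br\`egman. Some properties of nonnegative matrices and their permanents. \emph{Soviet Mathematics Doklady}, 14, 1973.
\bibitem{CM26} M. E. Castro and R. Marinho. Cutoff profile for the coupon collector with many collections. arXiv:2610.33199, 2026.
\bibitem{ER61} P. Erd\H{o}s and A. R\'enyi. On a classical problem of probability theory. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 6, 1961.
\bibitem{G08} P. B. Godfrey. Balls and bins with structure: balanced allocations on hypergraphs. In \emph{SODA 2008}.
\bibitem{H60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.
\bibitem{HS21} Z. Huang and X. Shu. Online stochastic matching, Poisson arrivals, and the natural linear program. In \emph{STOC 2021}. arXiv:2103.13024.
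\bibitem{JP83} K. Joag-Dev and F. Proschan. Negative association of random variables with applications. \emph{Annals of Statistics}, 11, 1983.
\bibitem{KK07} J. Kahn and G. Kalai. Thresholds and expectation thresholds. \emph{Combinatorics, Probability and Computing}, 16, 2007.
\bibitem{MT10} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{Journal of the ACM}, 57, 2010.
\bibitem{NS60} D. J. Newman and L. Shepp. The double Dixie cup problem. \emph{American Mathematical Monthly}, 67, 1960.
\bibitem{PP24} J. Park and H. T. Pham. A proof of the Kahn--Kalai conjecture. \emph{Journal of the American Mathematical Society}, 37, 2024.
\bibitem{RPM09} R. Rovatti, C. Passerini, and G. Mazzini. Markov modeling of cooperative multiplayer coupon collectors' problems. arXiv:0912.2523, 2009.
\bibitem{S64} R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35, 1964.
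\bibitem{V03} B. V\"ocking. How asymmetry helps load balancing. \emph{Journal of the ACM}, 50, 2003.
\end{thebibliography}

\end{document}
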